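\documentclass[reqno]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\title[Monotone freezing of Bessel functions]{Monotone freezing and sharp two-temperature inequalities for Bessel functions of root systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $J_k$ be the Bessel function of a reduced root system in $\R^N$. We show that for all multiplicities $k^0,k\ge0$ and all $x,y\in\R^N$,
$$\kappa\longmapsto J_{k^0+\kappa k}(x,\kappa y)^{1/\kappa}$$
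is nondecreasing on $]0,\infty[$. In particular, the freezing limit of type $B_N$ of Richter and Voit is approached monotonically. This follows from a H\"older-type inequality between Dunkl kernels of two different multiplicities, for which we find the optimal exponents. For $p>1$ we also obtain the optimal constant in
$$J_k(x,y)^p\le J_{pk}(x,py)\le M_{k,p}\cdot J_k(x,y)^p .$$
For instance, the unitary Itzykson--Zuber integral with doubled exponent lies between $1$ and $\pi^{(N-1)/2}\Gamma(\frac{N+1}{2})$ times the square of the orthogonal one, for all real spectra. As an application, the R\'enyi entropies of a Bessel process with drift at a fixed time are minimal when the starting point and the drift vanish.
\end{abstract}

\maketitle

\section{Introduction}

Freezing limits describe the Bessel processes of a root system, and the Bessel functions $J_k$ in their transition densities, for large multiplicities $k$. The multiplicity acts as an inverse temperature, so these are limits at temperature zero; see \cite{AKM, AV} for the root systems $A_{N-1}$ and $B_N$. Motivated by processes with drift, Richter and Voit \cite{RiV} recently let one argument of $J_k$ grow together with $k$. For the root system $B_N$, fixed $k_2\ge0$, and $x,y$ in the closed Weyl chamber they proved that
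\begin{equation}\label{RV-limit}
\lim_{k_1\to\infty} J^B_{(k_1,k_2)}(x,k_1y)^{1/k_1}=\prod_{i=1}^N\frac{2\,e^{\sqrt{1+x_i^2y_i^2}-1}}{\sqrt{1+x_i^2y_i^2}+1}.
\end{equation}
We ask whether this limit is approached monotonically and, more generally, how the values of a Bessel function at two \emph{finite} temperatures are related. It turns out that there are sharp inequalities between them for every root system.

Let us fix some notation; for the background see \cite{RV}. Throughout, $R\subset\R^N$ is a nonempty reduced root system, which need not be crystallographic. We choose positive roots $R_+$ with closed Weyl chamber $C$ and open chamber $C^\circ$. The reflections $\sigma_\alpha$ generate the group $W$ with identity $e$. Multiplicities are $W$-invariant functions $k:R\to[0,\infty[$, and they are compared pointwise. We put
$$\gamma_k:=\sum_{\alpha\in R_+}k(\alpha),\qquad w_k(x):=\prod_{\alpha\in R_+}|\langle\alpha,x\rangle|^{2k(\alpha)},\qquad
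a_k:=(2\pi)^{-N/2}\int_C e^{-\|x\|^2/2}w_k(x)\>dx .$$
The Dunkl kernel is denoted by $E_k$, and $J_k(x,y):=|W|^{-1}\sum_{g\in W}E_k(x,gy)$. The following processes are due to Voit; see \cite{V, RiV}.

\begin{definition}\label{def-process}
The Bessel process with multiplicity $k$, starting point $x\in C$, and drift $\lambda\in C$ is the diffusion on $C$ whose transition densities for $t>0$ are
\begin{equation}\label{density}
q^k_{t,x,\lambda}(z):=\frac{e^{-\|\lambda\|^2t/2-(\|x\|^2+\|z\|^2)/(2t)}}{(2\pi)^{N/2}\,a_k\,t^{\gamma_k+N/2}}\cdot
\frac{J_k(x,z/t)\,J_k(z,\lambda)}{J_k(x,\lambda)}\cdot w_k(z)\qquad(z\in C).
\end{equation}
\end{definition}

Our first theorem answers the question about monotonicity.

\begin{theorem}\label{thm-monotone}
Let $k^0,k\ge0$ be multiplicities and $x,y\in\R^N$. Then
\begin{equation}\label{freezing-function}
\kappa\longmapsto J_{k^0+\kappa k}(x,\kappa y)^{1/\kappa}
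\end{equation}
is strictly increasing on $]0,\infty[$, unless $\langle x,gy\rangle$ is independent of $g\in W$. In that case it is constant.
\end{theorem}

With $k^0=(0,k_2)$ and $k=(1,0)$ we see that the convergence in \eqref{RV-limit} is monotone. Hence the product in \eqref{RV-limit} is an upper bound for all $k_1>0$ and $k_2\ge0$; for $N=1$, bounds of this kind go back to Amos \cite{A}. As \eqref{freezing-function} is bounded by $e^{\|x\|\|y\|}$, it has a limit for every root system. We do not compute these limits here.

For $k^0=k=0$, Theorem \ref{thm-monotone} is the monotonicity of power means. In general, $J_k(\cdot,y)$ is still the Laplace transform of a probability measure by \cite{R2}. However, this measure becomes more concentrated when $k$ is scaled up (Proposition \ref{prop-convex}), which works against H\"older's inequality. We therefore pass to the Dunkl kernels. Let $\mathcal E_k(x,y)$ be the function $g\mapsto E_k(x,gy)$ on $W$. For $r\in\,]0,\infty]$, let $\|\cdot\|_r$ be the $L^r$-(quasi)norm for the uniform distribution on $W$. Thus $J_k(x,y)=\|\mathcal E_k(x,y)\|_1$.

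\begin{theorem}\label{thm-kernel}
Let $p>1$, and let $k,l\ge0$ be multiplicities with $k/p\le l\le pk$. Then for all $x,y\in\R^N$,
\begin{equation}\label{main-ineq}
\frac1{|W|}\sum_{g\in W}\Bigg(\frac{E_k(x,gy)^p}{E_l(x,p\,gy)}\Bigg)^{2/(p-1)}\le1 .
\end{equation}
Moreover,
\begin{equation}\label{norm-ineq}
\|\mathcal E_k(x,y)\|_r^p\le\|\mathcal E_l(x,py)\|_s
\end{equation}
for all $r,s\in\,]0,\infty]$ with
\begin{equation}\label{exponents}
p\Big(\frac1r-\frac12\Big)\ge\frac1s-\frac12 .
\end{equation}
Conversely, if for some root system \eqref{norm-ineq} holds with $l=pk$ for all constant $k>0$ and all $x,y\in\R^N$, then $r,s$ satisfy \eqref{exponents}.
\end{theorem}

If the whole multiplicity is scaled, there is also a reverse inequality. For $p>0$ put
\begin{equation}\label{def-M}
M_{k,p}:=\frac{a_{pk}}{a_k^p\cdot p^{\,p\gamma_k}}.
\end{equation}

\begin{theorem}\label{thm-two-sided}
For all $k\ge0$, $p>1$, and $x,y\in\R^N$,
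\begin{equation}\label{two-sided}
1\le\frac{J_{pk}(x,py)}{J_k(x,y)^p}\le M_{k,p}.
\end{equation}
Both bounds are optimal for each choice of $R$, $k$, and $p$.
\end{theorem}

For constant $k>0$ and roots with $\|\alpha\|^2=2$, the Macdonald--Mehta--Opdam formula \cite{O, E} reads
\begin{equation}\label{mehta}
a_k=\prod_{j=1}^N\frac{\Gamma(kd_j)}{\Gamma(k)},
\end{equation}
where $d_1,\dots,d_N$ are the degrees of $W$. The constant $M_{k,p}$ does not depend on the lengths of the roots.

The power, the multiplicity, and the argument can also be scaled by three different factors. The next theorem lists all resulting inequalities which hold independently of the root system.

\begin{theorem}\label{thm-classification}
Let $p,\kappa,c>0$. The inequality
\begin{equation}\label{three-factors}
J_k(x,y)^p\le J_{\kappa k}(x,cy)
\end{equation}
holds for all $N$, all root systems which span $\R^N$, all $k\ge0$, and all $x,y\in\R^N$ if and only if $c\ge\max(1,p,\kappa)$.
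\end{theorem}

Finally, we apply these inequalities to the processes of Definition \ref{def-process}. For a probability density $q$ on $C$ and $p\in\,]0,\infty[\,\setminus\{1\}$, let $H_p(q):=\frac1{1-p}\ln\int_Cq(z)^p\,dz$ be its R\'enyi entropy.

\begin{theorem}\label{thm-entropy}
Let $k\ge0$, $t>0$, $x,\lambda\in C$, and $p\in\,]0,\infty[\,\setminus\{1\}$. Then
$$H_p(q^k_{t,x,\lambda})\ge H_p(q^k_{t,0,0})=\frac N2\ln(2\pi t)+\frac{N\ln p}{2(p-1)}-\frac{\ln M_{k,p}}{p-1},$$
with equality precisely if $x$ and $\lambda$ are fixed by $W$. The Shannon entropy is also minimal for $x=\lambda=0$.
\end{theorem}

We next compare these results with earlier work. For $R=A_{N-1}$, $k>0$, and $x=(1,0,\dots,0)$, the function $J_k(x,\cdot)$ is the Laplace transform of a symmetric Dirichlet distribution. In this case Perrault et al.~\cite{P} proved by a comparison of moments that $\kappa\mapsto\ln J_{\kappa k}(x,\kappa y)$ is superadditive; their result covers general Dirichlet processes. Superadditivity is a consequence of the monotonicity in Theorem \ref{thm-monotone}, and hence holds for all root systems and all real arguments. Uniform bounds for the Dunkl kernel at a fixed multiplicity are given in \cite{L}, and limits for $N\to\infty$ in \cite{GZ, HM}. Apart from \cite{P} and one-dimensional results such as \cite{A, YC}, we know of no earlier inequalities like \eqref{main-ineq} or \eqref{two-sided}.

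Our proofs use several known ideas. The system of differential equations for $E_k$ along rays is due to de Jeu \cite{J}. Its solution by a Markov chain of reflections is due to Jiang, Jing, Liu, and Wang; see the account in \cite{Y}. In this system, $1/\kappa$ is the speed at which the coefficients vary. Theorem \ref{thm-monotone} is therefore a relative of a theorem of Liu, Lou, and Song \cite{LLS}, by which the principal eigenvalue of a time-periodic symmetric cooperative system is monotone in the frequency. Our system is singular and not periodic, and we compare two of its solutions by means of the Lyapunov function in \eqref{main-ineq}. The upper bound in \eqref{two-sided} uses logarithmic convexity in the manner of the strong hypercontractivity in \cite{GKL}, together with the asymptotics of R\"osler and de Jeu \cite{RJ}.

For the root system $A_{N-1}$ and $k=1/2,1$, the results are statements about random matrices.

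\begin{example}\label{ex-HCIZ}
Let $A,B$ be real symmetric $N\times N$ matrices with spectra $x,y\in\R^N$. With normalized Haar measures,
$$J_{1/2}(x,y)=\int_{O(N)}e^{\operatorname{tr}(AOBO^T)}\,dO,\qquad J_1(x,y)=\int_{U(N)}e^{\operatorname{tr}(AUBU^*)}\,dU .$$
Here $d_j=j$. By \eqref{mehta} and the duplication formula,
$$M_{1/2,2}=\prod_{j=1}^N\frac{\pi\,\Gamma(j)}{2^{j-1}\Gamma(j/2)^2}=\prod_{j=1}^N\frac{\sqrt\pi\,\Gamma((j+1)/2)}{\Gamma(j/2)}.$$
The last product telescopes, and Theorem \ref{thm-two-sided} yields the optimal bounds
\begin{equation}\label{O-U}
1\le\frac{\int_{U(N)}e^{2\operatorname{tr}(AUBU^*)}\,dU}{\big(\int_{O(N)}e^{\operatorname{tr}(AOBO^T)}\,dO\big)^2}\le\pi^{(N-1)/2}\,\Gamma\Big(\frac{N+1}2\Big).
\end{equation}
The numerator is given by the determinant formula of Harish-Chandra and Itzykson--Zuber, so \eqref{O-U} encloses the orthogonal integral between two elementary functions.

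Under suitable assumptions on the spectra, the logarithms of numerator and denominator are known to agree at the order $N^2$ for $N\to\infty$; see \cite{GZ, Z}. By \eqref{O-U}, their difference is nonnegative and $O(N\ln N)$ for arbitrary real spectra. For $N=2$, \eqref{O-U} reduces to the bounds $\frac{\sinh 2z}{\pi z}\le I_0(z)^2\le\frac{\sinh 2z}{2z}$ for the modified Bessel function; cf.~\cite{YC}.

Moreover, let $G$ be a matrix from the Gaussian orthogonal or unitary ensemble. By Theorem \ref{thm-entropy}, every entropy $H_p$ of the ordered spectrum of $A+G$ is strictly larger than that of the spectrum of $G$, unless $A$ is a multiple of the identity.
\end{example}

Section 2 contains the proofs of \eqref{main-ineq}, \eqref{norm-ineq}, and Theorem \ref{thm-monotone}. In Section 3 we prove Theorem \ref{thm-two-sided} and the converse part of Theorem \ref{thm-kernel}. Theorems \ref{thm-classification} and \ref{thm-entropy} are proved in Sections 4 and 5.

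\section{Proof of Theorem \ref{thm-monotone} via a differential inequality on the reflection group}

The function $E_k(\cdot,y)$ is the analytic solution $f$ of
\begin{equation}\label{dunkl-system}
\partial_\eta f(z)+\sum_{\alpha\in R_+}k(\alpha)\langle\alpha,\eta\rangle\frac{f(z)-f(\sigma_\alpha z)}{\langle\alpha,z\rangle}=\langle\eta,y\rangle f(z)\qquad(\eta\in\R^N)
\end{equation}
with $f(0)=1$. The kernel is symmetric, and $E_k(gx,gy)=E_k(x,y)$ and $E_k(tx,y)=E_k(x,ty)$ for $g\in W$, $t\in\R$. For functions $f$ on $W$ we define
$$L_kf(g):=\sum_{\alpha\in R_+}k(\alpha)\big(f(\sigma_\alpha g)-f(g)\big).$$
This symmetric operator generates a Markov chain $(G_s)_{s\ge0}$ on $W$ for which the uniform distribution is stationary. We write $\EE_g$ for expectations with $G_0=g$, and $\EE$ for the stationary chain. The first two parts of the following lemma are known (see \cite{J, Y}); we include the short argument.

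\begin{lemma}\label{lem-chain}
Let $k\ge0$, $x,y\in\R^N$, and $\xi:=\int_0^\infty e^{-s}G_sy\>ds$.
\begin{enumerate}
\item[\rm(1)] The function $u(t,g):=E_k(tx,gy)$ satisfies $u(0,g)=1$ and
\begin{equation}\label{ode}
t\,\partial_tu(t,g)=L_ku(t,g)+t\langle x,gy\rangle\,u(t,g).
\end{equation}
\item[\rm(2)] $E_k(x,gy)=\EE_g\,e^{\langle x,\xi\rangle}>0$ and $J_k(x,y)=\EE\,e^{\langle x,\xi\rangle}\le e^{\|x\|\|y\|}$.
\item[\rm(3)] The function $\phi:=\ln J_k(\cdot,y)$ satisfies $\|\nabla\phi\|\le\|y\|$ and $0\le\Delta\phi\le\|y\|^2$. If $R$ spans $\R^N$, then $J_k\ge1$.
\item[\rm(4)] If $g\mapsto\langle x,gy\rangle$ is not constant, then $\mathcal E_k(x,y)$ is not constant.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1) we use \eqref{dunkl-system} with $\eta=z=tx$ and the identity $E_k(\sigma_\alpha z,gy)=E_k(z,\sigma_\alpha gy)$. By \eqref{ode},
$$s\longmapsto\exp\Big(\int_0^se^{-\tau}\langle x,G_\tau y\rangle\,d\tau\Big)\,u(e^{-s},G_s)$$
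is a bounded martingale. It tends to $e^{\langle x,\xi\rangle}$, and $\|\xi\|\le\|y\|$. This proves (2).

By (2), the gradient and the Hessian of $\phi$ are the mean and the covariance matrix of $\xi$ under an exponentially tilted probability measure. This gives the bounds in (3). If $R$ spans $\R^N$, then $\EE\,\xi=0$, and $J_k\ge1$ follows from Jensen's inequality.

For (4), note that the stationary chain stays at a given $g$ during $[0,T]$ with positive probability, and then $\|\xi-gy\|\le2e^{-T}\|y\|$. Hence $\langle x,\xi\rangle$ is not almost surely constant, and $\psi(t):=\ln J_k(tx,y)$ is strictly convex. Summation of \eqref{ode} over $g$ gives
$$\psi'(t)=\sum_g\langle x,gy\rangle\,u(t,g)\Big/\sum_gu(t,g).$$
If $u(1,\cdot)$ were constant, we would get $\psi'(1)=\psi'(0)$, which contradicts strict convexity.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem-lyapunov}
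Let $p>1$, $0\le k/p\le l\le pk$, and $x,y\in\R^N$. Put
$$u(t,g):=E_k(tx,gy),\qquad v(t,g):=E_l(tx,p\,gy),\qquad h:=(u^p/v)^{1/(p-1)}.$$
Then $t\mapsto\sum_{g\in W}h(t,g)^2$ is nonincreasing on $[0,\infty[$.
\end{lemma}

\begin{proof}
Apply \eqref{ode} to $u$ and $v$. The terms containing $\langle x,gy\rangle$ cancel, and we obtain
\begin{equation}\label{log-h}
(p-1)\,t\,\partial_t\ln h=p\,\frac{L_ku}{u}-\frac{L_lv}{v}.
\end{equation}
With $f:=u/h$ we have $u=hf$ and $v=hf^p$. We suppress $t$ and put
$$\theta_{\alpha,g}:=\ln\frac{f(\sigma_\alpha g)}{f(g)},\qquad P_{\alpha,g}:=h(g)h(\sigma_\alpha g),\qquad
D_{\alpha,g}:=\tfrac12\big(h(g)-h(\sigma_\alpha g)\big)^2 .$$
For every multiplicity $m$ and every $c\in\R$,
\begin{align*}
\sum_gh(g)^2\,\frac{L_m(hf^c)(g)}{(hf^c)(g)}
&=\sum_{\alpha\in R_+}m(\alpha)\sum_g\Big(P_{\alpha,g}\,e^{c\theta_{\alpha,g}}-h(g)^2\Big)\\
&=\sum_{\alpha\in R_+}m(\alpha)\sum_g\Big(P_{\alpha,g}\big(\cosh(c\theta_{\alpha,g})-1\big)-D_{\alpha,g}\Big),
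\end{align*}
where the second line arises by averaging the terms for $g$ and $\sigma_\alpha g$. We multiply \eqref{log-h} by $h^2$, sum over $g$, and use this identity for $(m,c)=(k,1)$ and $(m,c)=(l,p)$. This gives
\begin{align*}
\frac{p-1}2\,t\,\frac d{dt}\sum_gh(g)^2
=&\sum_{\alpha,g}P_{\alpha,g}\Big(pk(\alpha)\big(\cosh\theta_{\alpha,g}-1\big)-l(\alpha)\big(\cosh(p\theta_{\alpha,g})-1\big)\Big)\\
&-\sum_{\alpha,g}\big(pk(\alpha)-l(\alpha)\big)D_{\alpha,g}.
\end{align*}
The power series of $\cosh$ shows that $\cosh(p\theta)-1\ge p^2(\cosh\theta-1)$. As $pl\ge k$, each term of the first sum is nonpositive. As $l\le pk$, each term of the second sum is nonnegative. The lemma follows.
\end{proof}

\begin{proof}[Proof of Eqs.~\eqref{main-ineq} and \eqref{norm-ineq} in Theorem \ref{thm-kernel}]
Since $h(0,\cdot)=1$, Lemma \ref{lem-lyapunov} gives $\|h(1,\cdot)\|_2\le1$. This is \eqref{main-ineq}. Now define $r_0\in\,]0,\infty[$ by
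$$\frac1{r_0}=\frac1{ps}+\frac{p-1}{2p}.$$
Condition \eqref{exponents} means that $r\le r_0$. As $u=v^{1/p}h^{(p-1)/p}$, H\"older's inequality at $t=1$ yields
$$\|u\|_r\le\|u\|_{r_0}\le\|v\|_s^{1/p}\,\|h\|_2^{(p-1)/p}\le\|v\|_s^{1/p},$$
which is \eqref{norm-ineq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-monotone}]
Let $\kappa>0$ and $p>1$. The multiplicities $m:=k^0+\kappa k$ and $l:=k^0+p\kappa k$ satisfy $m\le l\le pm$. By \eqref{norm-ineq} with $s=1$ and $r=2p/(p+1)>1$,
$$J_m(x,\kappa y)=\|\mathcal E_m(x,\kappa y)\|_1\le\|\mathcal E_m(x,\kappa y)\|_r\le J_l(x,p\kappa y)^{1/p}.$$
If $\langle x,gy\rangle$ depends on $g$, the first inequality is strict by Lemma \ref{lem-chain}(4). Otherwise \eqref{freezing-function} is equal to $e^{\langle x,y\rangle}$ by Lemma \ref{lem-chain}(2).
\end{proof}

\section{The reverse inequality and the optimality of the constants}

For fixed $k\ge0$ and $p>0$ we study the quotient
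\begin{equation}\label{def-Q}
Q(x,y):=\frac{J_k(x,y)^p}{J_{pk}(x,py)}.
\end{equation}
For $p>1$ we show that $Q(\cdot,y)$ is superharmonic for a Bessel process with drift. It is therefore bounded below by its limit at infinity in the direction of the drift. To find this limit we use the following result of R\"osler and de Jeu \cite[Theorem 2 and Eq.~(1.6)]{RJ}: for $x,y\in C^\circ$,
\begin{equation}\label{RdJ}
\lim_{t\to\infty}t^{\gamma_k}e^{-t\langle x,y\rangle}E_k(tx,y)=\frac{|W|\,a_k}{\sqrt{w_k(x)w_k(y)}}.
\end{equation}
We need a small supplement.

\begin{lemma}\label{lem-asymptotics}
Let $y\in C^\circ$. Locally uniformly for $x\in C^\circ$, the limit \eqref{RdJ} holds, and $E_k(tx,gy)/E_k(tx,y)\to0$ for $g\ne e$. Consequently, locally uniformly for $x\in C^\circ$,
\begin{equation}\label{J-asymptotics}
\lim_{t\to\infty}t^{\gamma_k}e^{-t\langle x,y\rangle}J_k(tx,y)=\frac{a_k}{\sqrt{w_k(x)w_k(y)}}
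\qquad\text{and}\qquad\lim_{t\to\infty}Q(tx,y)=\frac1{M_{k,p}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $x$ vary in a compact subset of $C^\circ$. There is some $\delta>0$ with $\langle x,y-gy\rangle\ge\delta$ for these $x$ and all $g\ne e$. By \eqref{ode}, the positive function $\varphi(t,g):=t^{\gamma_k}e^{-t\langle x,y\rangle}E_k(tx,gy)$ satisfies
$$\partial_t\varphi(t,g)=-\langle x,y-gy\rangle\,\varphi(t,g)+\frac1t\sum_{\alpha\in R_+}k(\alpha)\,\varphi(t,\sigma_\alpha g).$$
For $A(t):=\varphi(t,e)$ and $B(t):=\sum_{g\ne e}\varphi(t,g)$ it follows that
$$0\le A'\le\frac{\gamma_k}tB\qquad\text{and}\qquad B'\le-\delta B+\frac{\gamma_k}t(A+B).$$
Thus $b:=B/A$ satisfies $b'\le-\delta b/2+\gamma_k/t$ for $t\ge1+2\gamma_k/\delta$. Hence $b(t)=O(1/t)$ and $0\le(\ln A)'=O(1/t^2)$, uniformly in $x$. This proves the first two assertions. They imply \eqref{J-asymptotics}, because $\sqrt{w_{pk}(x)w_{pk}(py)}=p^{\,p\gamma_k}(w_k(x)w_k(y))^{p/2}$.
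\end{proof}

\begin{lemma}\label{lem-superharmonic}
Let $x,\lambda\in C$ and $t>0$. If $p\ge1$, then
$$\int_CQ(z,\lambda)\,q^{pk}_{t,x,p\lambda}(z)\>dz\le Q(x,\lambda).$$
If $0<p\le1$, the reverse inequality holds.
\end{lemma}

\begin{proof}
Let $(X_t)_{t\ge0}$ be the Bessel process with multiplicity $pk$, start in $x$, and drift $0$. On $W$-invariant functions in $C_c^\infty(\R^N)$, its generator is
$$\mathcal Af=\frac12\Delta f+p\sum_{\alpha\in R_+}k(\alpha)\frac{\langle\alpha,\nabla f\rangle}{\langle\alpha,\cdot\rangle},$$
and $(\|X_t\|)_{t\ge0}$ is a classical Bessel process; see \cite{R1, RV}. The eigenvalue equation of $J_k(\cdot,\lambda)$ for the Dunkl Laplacian says that $\phi:=\ln J_k(\cdot,\lambda)$ satisfies
$$\Delta\phi+\|\nabla\phi\|^2+2\sum_{\alpha\in R_+}k(\alpha)\frac{\langle\alpha,\nabla\phi\rangle}{\langle\alpha,\cdot\rangle}=\|\lambda\|^2 .$$
For $F:=e^{p\phi}$ we conclude that
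\begin{equation}\label{AF}
2\mathcal AF=\big(p^2\|\lambda\|^2-p(p-1)\Delta\phi\big)F .
\end{equation}

Take $\chi\in C_c^\infty(\R)$ with $\chi=1$ near $0$, and put $F_n(z):=\chi(\|z\|^2/n)F(z)$. By \eqref{AF} and Lemma \ref{lem-chain}, $|F_n(z)|+|\mathcal AF_n(z)|$ is bounded by a constant multiple of $e^{p\|\lambda\|\|z\|}$, uniformly in $n$. The exponential moments of $\|X_s\|$ are locally bounded in $s$. Dynkin's formula for $F_n$ and dominated convergence therefore show that $m(t):=\EE F(X_t)$ satisfies
$$m(t)=F(x)+\int_0^t\EE\,\mathcal AF(X_s)\>ds .$$
As $\Delta\phi\ge0$, \eqref{AF} implies that $e^{-p^2\|\lambda\|^2t/2}m(t)$ is nonincreasing for $p\ge1$ and nondecreasing for $p\le1$. By \eqref{density}, the integral in the lemma equals $e^{-p^2\|\lambda\|^2t/2}m(t)/J_{pk}(x,p\lambda)$. This expression has the value $Q(x,\lambda)$ at $t=0$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-two-sided}]
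The lower bound is contained in Theorem \ref{thm-monotone}, and it is attained for $x=0$. For the upper bound, $W$-invariance and continuity allow us to assume that $x\in C$ and $y\in C^\circ$.

Put $\mu:=py$ and $z_t(\eta):=t\mu+\sqrt t\,\eta$ for $\eta\in\R^N$. For fixed $\eta$ and $t\to\infty$ we have $z_t(\eta)/t\to\mu\in C^\circ$. Lemma \ref{lem-asymptotics} thus gives $Q(z_t(\eta),y)\to1/M_{k,p}$ and
$$J_{pk}(z_t(\eta),\mu)\,w_{pk}(z_t(\eta))\sim a_{pk}\,t^{\gamma_{pk}}\,e^{\langle z_t(\eta),\mu\rangle}.$$
Since also $J_{pk}(x,z_t(\eta)/t)\to J_{pk}(x,\mu)$, we obtain from \eqref{density} that
$$t^{N/2}\,q^{pk}_{t,x,\mu}(z_t(\eta))\to(2\pi)^{-N/2}e^{-\|\eta\|^2/2};$$
compare the central limit theorem in \cite{V}. We now substitute $z=z_t(\eta)$ in Lemma \ref{lem-superharmonic} with $\lambda=y$. By Fatou's lemma,
$$Q(x,y)\ge\liminf_{t\to\infty}\int_CQ(z,y)\,q^{pk}_{t,x,\mu}(z)\>dz\ge\frac1{M_{k,p}}.$$
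This is the upper bound in \eqref{two-sided}. It is optimal by \eqref{J-asymptotics}.
\end{proof}

\begin{proof}[Proof of the converse part of Theorem \ref{thm-kernel}]
Let $x,y\in C^\circ$. Lemma \ref{lem-asymptotics} shows that $\|\mathcal E_k(tx,y)\|_r\sim|W|^{1-1/r}J_k(tx,y)$ for $t\to\infty$. Hence \eqref{norm-ineq} with $l=pk$ implies
\begin{equation}\label{necessary}
|W|^{p-p/r}\le|W|^{1-1/s}\,M_{k,p}.
\end{equation}
We may assume that $\|\alpha\|^2=2$ for all roots. Recall that $\prod_jd_j=|W|$ and $\sum_j(d_j-1)=|R_+|$. For constant $k\to\infty$, \eqref{mehta} and Stirling's formula give
$$a_k\sim|W|^{-1/2}\,(k/\exp(1))^{k|R_+|}\prod_{j=1}^Nd_j^{\,kd_j},\qquad\text{and thus}\qquad M_{k,p}\to|W|^{(p-1)/2}.$$
As $|W|>1$, \eqref{necessary} now leads to $p-p/r\le1-1/s+(p-1)/2$. This is \eqref{exponents}.
\end{proof}

\begin{remark}
Neither of the factors $1/p$ and $p$ in the hypothesis of \eqref{main-ineq} can be improved. Let $R=B_1$, $k>0$, and $l=\rho k$. If $\rho>p$, the summand for $g=e$ is unbounded by \eqref{RdJ}. On the other hand, \eqref{ode} gives $\ln E_k(z,1)=az+\frac12a(1-a)z^2+O(z^3)$ with $a=1/(2k+1)$. With $b=1/(2l+1)$ and $z=xy$, the left-hand side of \eqref{main-ineq} is therefore
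$$1+\frac p{p-1}\Big(a(1-a)-pb(1-b)+\frac{2p}{p-1}(a-b)^2\Big)z^2+O(z^4).$$
For $k\to0$ the bracket is $2k(1-p\rho)+O(k^2)$. So \eqref{main-ineq} fails for $\rho<1/p$ and small $k$.
\end{remark}

\section{Proof of Theorem \ref{thm-classification} via the convex order}

Let $\nu_y^k$ be the distribution of the random vector $\xi$ of Lemma \ref{lem-chain} for the stationary chain. This is the probability measure with Laplace transform $J_k(\cdot,y)$, that is, the $W$-average of R\"osler's representing measure \cite{R2}. The self-decomposability of the exponential distribution leads to the following comparison.

\begin{proposition}\label{prop-convex}
Let $k\ge0$, $\kappa\ge1$, and $y\in\R^N$. Then for all convex functions $f:\R^N\to\R$,
$$\int f\>d\nu_y^{\kappa k}\le\int f\>d\nu_y^k .$$
In particular, $J_{\kappa k}(x,y)\le J_k(x,y)$ for all $x\in\R^N$.
\end{proposition}

\begin{proof}
Let $(G_s)_{s\ge0}$ be the stationary chain with generator $L_k$. For each $\tau\ge0$, the vector $\xi_\tau:=\int_\tau^\infty e^{-(s-\tau)}G_sy\>ds$ has the distribution $\nu_y^k$. Consider the probability measure
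$$\pi(d\tau):=\frac1\kappa\,\delta_0(d\tau)+\Big(1-\frac1\kappa\Big)\frac1\kappa\,e^{-\tau/\kappa}\,d\tau$$
on $[0,\infty[$. A direct integration gives $\int_{[0,s]}e^{-(s-\tau)}\pi(d\tau)=\kappa^{-1}e^{-s/\kappa}$. Hence
$$\int\xi_\tau\,\pi(d\tau)=\int_0^\infty\frac1\kappa\,e^{-s/\kappa}G_sy\>ds=\int_0^\infty e^{-s}G_{\kappa s}y\>ds .$$
The right-hand side has the distribution $\nu_y^{\kappa k}$, as $(G_{\kappa s})_{s\ge0}$ has the generator $L_{\kappa k}$. The claim now follows from Jensen's inequality for $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-classification}]
Let $c\ge\max(1,p,\kappa)$. We apply, in this order, the bound $J_k\ge1$, Theorem \ref{thm-monotone}, and Proposition \ref{prop-convex}:
$$J_k(x,y)^p\le J_k(x,y)^c\le J_{ck}(x,cy)\le J_{\kappa k}(x,cy).$$

Assume conversely that \eqref{three-factors} always holds. For $R=B_1$ and $k=0$ it says that $(\cosh z)^p\le\cosh(cz)$ for all $z$. This forces $c\ge p$.

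Next let $R=A_{n-1}$ in the hyperplane $\{x\in\R^n:\sum_ix_i=0\}$, and let $\omega$ be the projection of $(1,0,\dots,0)$ to this hyperplane. Put $f_k(z):=e^{z/n}J_k(z\omega,\omega)$. Then
\begin{equation}\label{kummer}
f_0(z)=\frac{e^z+n-1}n\qquad\text{and}\qquad f_k(z)=\sum_{j=0}^\infty\frac{(k)_j}{(nk)_j}\,\frac{z^j}{j!}\quad(k>0).
\end{equation}
These classical formulas can be read off from \eqref{ode}. Indeed, summation over $W$ gives $nf_k'(z)=e^{z/n}E_k(z\omega,\omega)$, and the equation for $g=e$ then becomes Kummer's equation $zf_k''+(nk-z)f_k'-kf_k=0$.

Take $k=0$, $x=(\ln n)\,\omega$, $y=\omega$, and let $n\to\infty$. The left-hand side of \eqref{three-factors} tends to $2^p$. For $c<1$ the right-hand side would tend to $1$. Hence $c\ge1$.

Finally take $k=1$, $x=n\omega$, and $y=\omega$. Every term of the series $f_1(n)=\sum_jn^j/(n)_j$ tends to $1$, so the left-hand side of \eqref{three-factors} tends to $\infty$. For $c<\kappa$ the right-hand side would remain bounded, because by \eqref{kummer}
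$$f_\kappa(cn)\le\sum_{j=0}^\infty\frac{(\kappa)_j}{j!}\Big(\frac c\kappa\Big)^j=\Big(1-\frac c\kappa\Big)^{-\kappa}.$$
Hence $c\ge\kappa$.
\end{proof}

\begin{remark}
Proposition \ref{prop-convex} compares proportional multiplicities only. For irreducible root systems with two orbits of roots, we do not know whether $\nu_y^k$ decreases in each component of $k$ separately.
\end{remark}

\section{Application to Bessel processes with drift}

The $p$-th power of a density \eqref{density} agrees, up to a constant and three factors $Q$ as in \eqref{def-Q}, with a density of the same kind for the multiplicity $pk$.

\begin{lemma}\label{lem-power}
Let $k\ge0$, $p,t>0$, and $x,\lambda,z\in C$. With $K:=M_{k,p}\,p^{-N/2}(2\pi t)^{-(p-1)N/2}$,
$$q^k_{t,x,\lambda}(z)^p=K\cdot\frac{Q(x,z/t)\,Q(z,\lambda)}{Q(x,\lambda)}\cdot q^{pk}_{t/p,x,p\lambda}(z).$$
\end{lemma}

\begin{proof}
The exponential factor and the weight in $q^{pk}_{t/p,x,p\lambda}$ are the $p$-th powers of those in $q^k_{t,x,\lambda}$. The Bessel functions in $q^{pk}_{t/p,x,p\lambda}(z)$ are $J_{pk}(x,pz/t)$, $J_{pk}(z,p\lambda)$, and $J_{pk}(x,p\lambda)$, which accounts for the factors $Q$. The normalizing constants contribute
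$$\frac{(2\pi)^{N/2}\,a_{pk}\,(t/p)^{p\gamma_k+N/2}}{\big((2\pi)^{N/2}\,a_k\,t^{\gamma_k+N/2}\big)^p},$$
and this equals $K$ by \eqref{def-M}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-entropy}]
We have $Q=1$ whenever one of its arguments is fixed by $W$. If $x$ and $\lambda$ are both fixed, Lemma \ref{lem-power} thus gives $\int_C(q^k_{t,x,\lambda})^p\,dz=K$. This proves the formula for $H_p(q^k_{t,0,0})$, as well as equality in this case.

Let $p>1$. Then $Q\le1$ by Theorem \ref{thm-monotone}. Lemmas \ref{lem-power} and \ref{lem-superharmonic} yield
\begin{equation}\label{entropy-chain}
\int_Cq^k_{t,x,\lambda}(z)^p\,dz\le\frac K{Q(x,\lambda)}\int_CQ(z,\lambda)\,q^{pk}_{t/p,x,p\lambda}(z)\>dz\le K .
\end{equation}
For $p<1$, Theorem \ref{thm-monotone} gives $Q\ge1$, and both inequalities in \eqref{entropy-chain} are reversed. In either case we obtain $H_p(q^k_{t,x,\lambda})\ge H_p(q^k_{t,0,0})$. All integrals here are finite, since the densities have Gaussian tails.

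Suppose that $x$ is not fixed by $W$, and choose $\alpha\in R_+$ with $\langle\alpha,x\rangle\ne0$. Then $\langle x,\sigma_\alpha z\rangle\ne\langle x,z\rangle$ for all $z\in C^\circ$. So $Q(x,z/t)\ne1$ on $C^\circ$ by Theorem \ref{thm-monotone}, and the first inequality in \eqref{entropy-chain}, or its reverse, is strict. If $x$ is fixed and $\lambda$ is not, then $Q(x,\lambda)=1$ and, in the same way, $Q(z,\lambda)\ne1$ on $C^\circ$. In this case the second inequality is strict.

The statement on the Shannon entropy follows by letting $p\to1$.
\end{proof}

\end{document}
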